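# A Single Loss Cannot Balance Its Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catastrophic forgetting and overfitting have been claimed to be inherent to learning by optimisation. This paper proves precise forms of both claims. The main result determines which multi-task goals can be turned into a loss function, allowing any per-sample loss, any regulariser, any auxiliary weights and any randomisation. Selecting a nearly best candidate out of $n$ takes $O(\log n)$ bits of weights if the goal is quasi-concave in the task errors, and $\Theta(n)$ bits otherwise. Below that size, the best guarantee is exactly the quasi-concave envelope of the goal. We also construct $k$ tasks on which a constant mapping has error below $\alpha$ everywhere, yet every optimisation method with $o(k)$ bits fails almost totally on nearly an $\alpha$ fraction of the tasks. This holds for every architecture and with all data available, and both the size and the fraction are optimal. Feed-forward sets of optimisers fail as well, whereas two optimisers with feedback succeed with $O(\log k)$ bits. Finally, we give a learnable problem on which every regularised minimiser of the loss, of any size, has the worst possible test loss.

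## I. Introduction

Most of machine learning follows one recipe: write a loss for a single sample, add it up over the training set, and minimise. When the result is unsatisfactory, one redesigns the loss, adds a regulariser or attaches extra weights. The recipe is so flexible that it is hard to name something it cannot do.

Ibias [1] argues that it can avoid neither catastrophic forgetting nor overfitting. He exempts lookup tables from the first problem, and asks whether sets of optimisation methods share the limitation. His formal argument assumes that different weights give different outputs on every input, which fails, for example, when each input has its own weight. The underlying question therefore remains open: is there a natural goal that no loss function can reach, although other methods of the same size can?

This paper shows that doing well on every task is such a goal. We give the method all the samples of all the tasks, which is the ideal that rehearsal tries to approximate, and we let it find a global minimum. A task that is lost under these conditions is lost because of the objective.

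The first result is a classification (Theorem 2). Fix any continuous, monotone way of combining the errors on several tasks, and ask for the best of $n$ candidates. A method with $O(\log n)$ bits of weights can guarantee the quasi-concave envelope of this criterion. No method guarantees more until it has $\Omega(n)$ bits. In particular, if the goal is a small worst-task error, no small objective has a better guarantee than the plain sum of the task errors.

The second result lets the method output any mapping (Theorem 3). On $k$ tasks that one constant mapping solves with error below $10\%$, every method with fewer than $ck$ bits has error of at least $99\%$ on at least $9\%$ of the tasks. Here $c>0$ is a constant. Feed-forward sets of optimisers obey the same bound, but feedback between two optimisers reduces the required size exponentially (Theorem 5).

The third result concerns overfitting (Theorems 4 and 6). There is a problem that is learnable at nearly the usual $1/\sqrt m$ rate from $m$ samples, but that is not learnable by minimising its loss with any regulariser.

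Section II reviews earlier work. Section III defines optimisation methods and proves the main tool. Sections IV and V treat forgetting and overfitting, and Section VI gives methods that avoid them. Section VII discusses the scope of the results, and Section VIII concludes.

## II. Related Work

Catastrophic forgetting was identified by McCloskey and Cohen [2]. The lower bounds of Knoblauch et al. [3] and of Chen, Papadimitriou and Peng [4] come from restricted access to past tasks, and apply whether or not the learner optimises. Our bounds allow unrestricted access and separate optimisers from other learners.

It is classical that weighted sums of objectives miss the non-convex parts of a Pareto front [5], and Hu et al. [6] study this effect in multi-task learning. These results fix the form of the loss. They leave open whether a different loss with extra weights would do better, as happens for conditional value at risk, which needs only one extra weight [7]. Oracles for weighted losses yield randomised solutions of worst-task problems, while deterministic solutions can be computationally hard to find [11], [12]. Our bounds are unconditional and allow every additive objective.

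Elicitation theory asks which statistics are minimisers of a loss. Osband [8] observed the convexity property from which we start, and Frongillo and Kash [9] study how many auxiliary real parameters are needed. Jia [10] recently proved an unbounded gap between identifying and eliciting central moments. These results concern exact recovery, under regularity assumptions. Ours concern errors of constant size and arbitrary randomised objectives.

For overfitting, Shalev-Shwartz et al. [13] showed that regularisation rescues convex problems on which plain loss minimisation fails; see also [14]. Some multiclass problems defeat every regulariser, because every successful learner has to leave the hypothesis class [15], [16]. In our example the successful learner stays in the class, and the optimiser fails even when it may use mixtures.

Several standard ideas enter the proofs: Lenstra's slicing of flat convex sets [17], [18], the use of information and Hellinger distance in communication lower bounds [19], the telescoping inequality behind cyclic monotonicity [21], and sample compression [22].

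## III. Optimisation Methods

We begin with the class of methods to be ruled out. Let $Z$ be a finite set of possible samples. A training set $S$ is described by the number $S(z)$ of occurrences of each $z\in Z$.

**Definition 1.** A *$b$-bit optimisation method* consists of an ordered set $W$ of at most $2^b$ weight settings, a loss $\ell:W\times Z\to\mathbb R$, a regulariser $R:W\to\mathbb R$, and an output $M_w$ for each $w\in W$. On a training set $S$, it returns the first minimiser of
$$F(w,S)=R(w)+\sum_{z\in Z}S(z)\,\ell(w,z).\tag{1}$$
All these objects may depend on the size of the training set. In a *randomised* method they are drawn at random, independently of $S$.

The loss need not be smooth, convex or related to the error of $M_w$, and the weights may contain parts that the output never uses. A network with $p$ single-precision weights has $b=32p$. Randomised methods include sampling from a Gibbs distribution or a Bayesian posterior on $W$, since this amounts to perturbing $R$ by independent Gumbel variables [23].

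A *pipeline* is a sequence of methods in which each objective may depend on the weights returned earlier. Its output may depend on all the returned weights, and its size is their total number of bits.

**Lemma 1.** (a) For a deterministic method, the real vectors $S$ on which a given $w$ is returned form a convex set. (b) On training sets of a fixed size, every pipeline is equivalent to a single method of the same size.

*Proof.* (a) The set is defined by strict and non-strict linear inequalities.

(b) There are finitely many training sets and weight settings. A small perturbation of each regulariser therefore makes the first minimiser the only one. If $F_1,F_2,\dots$ are the perturbed objectives, then for small $\lambda>0$ the only joint minimiser of $\sum_i\lambda^iF_i$ is the sequence returned by the pipeline. For a randomised pipeline, do this for each value of its randomness. ∎

Next we describe the data.

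**Definition 2.** There are $k$ *tasks* and $n$ *answers*. A sample $(x,j,y)$ records that answer $j$ was tried on task $x$ and failed ($y=1$) or succeeded ($y=0$). A training set contains $m$ trials of each pair, so it is an affine function of the array $X\in\{0,\dots,m\}^{n\times k}$ of failure counts. The *error* of $j$ on $x$ is $e_j(x)=X_{jx}/m$, and $e_j\in[0,1]^k$ is the *profile* of $j$.

An answer may be a candidate model, an action or a response to a prompt. A small example shows why convexity matters.

**Example 1.** Let $k=m=2$, and let a deterministic method with $b<n-1$ select an answer. There are $2^n$ training sets in which every profile is $(0,1)$ or $(1,0)$. Two of them must give the same weights and the same profile to the selected answer. By Lemma 1, this answer is also selected on their midpoint. There it has error $1$ on one task, although some other answer has error $1/2$ on both.

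This example chooses the data after inspecting the method, so it says nothing about randomised methods or typical data. The rest of this section proves a much stronger fact: a small method cannot notice when one answer is made perfectly balanced.

**Definition 3.** Let $Q_L=\{0,\dots,L-1\}$. A probability law $\nu$ on $Q_L^q$ is *admissible* if its support is connected by unit coordinate steps, its support is not contained in a hyperplane, and its mean $v$ is an integer vector.

Let $q$ divide $k$, and split the tasks into groups of size $q$. A *slot* is a pair formed by an answer and a group, and *row $j$* is the set of slots of answer $j$. Put $h=\lfloor m/L\rfloor$ and $D=nk$.

- In the *plain experiment*, each slot $s$ independently receives levels $T_s\sim\nu$. The counts are $X=hT+U$, where $U$ is uniform on $\{0,\dots,h-1\}^D$ and independent of $T$.
- The *experiment planted at $j$* is the same, except that $T_s=v$ for every slot in row $j$.

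If $m\ge L^2$, an entry with level $t$ has an error $e$ satisfying
$$(t-1)/L\le e<(t+1)/L.\tag{2}$$

We would like to apply convex geometry to the sets of Lemma 1. However, training sets are integer points, and a thin convex set can contain many more of them than its volume suggests. The next lemma removes this difficulty.

A *block* is a set $ht+[0,h)^D$ with $t\in Q_L^D$. A measure is *uniform* if it is a non-negative multiple of Lebesgue measure on a convex polytope, taken within the affine hull of that polytope. Point masses and the zero measure are included. By the Brunn–Minkowski inequality [24], for a uniform measure $\mu$, a box $E$ and $a\ge0$,
$$\{y\in\mathbb R^D:\mu(E+y)>a\}\ \text{ is convex.}\tag{3}$$

We use two other facts about a $d$-dimensional convex body $\bar K$. If its centroid is the origin, then $-\bar K\subseteq d\bar K$ [24]. If it contains no point of a full-rank lattice, then some non-constant affine function that is integer on the lattice varies by at most $c_0d^2$ on $\bar K$, where $c_0\ge1$ is absolute. The latter is the flatness theorem [18].

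**Lemma 2.** Let $0<\eta\le1$ and $h\ge C_0(L/\eta)^2D^8$, where $C_0$ is a sufficiently large absolute constant. Partition $\mathbb R^D$ into at most $2^b$ convex sets. The induced partition of $\{0,\dots,Lh-1\}^D$ can be refined into at most $2^{2b+2}/\eta$ classes $K$, each with a uniform measure $\mu_K$, so that every block $E$ satisfies
$$\sum_K\big|\,|K\cap E|-\mu_K(E)\big|\le2\eta h^D.$$

*Proof.* Put $\gamma=\eta/(20LD^2)$ and $B=1+c_0D^2/\gamma$. We choose $C_0$ so that $h\ge4B^2$.

*Slicing.* Each non-empty class $K$ of the induced partition is the set of integer points of its convex hull $\bar K$. Let $A$ be its affine hull, $d=\dim A$ and $\Lambda=A\cap\mathbb Z^D$. While working with $K$, place the origin at the centroid of $\bar K$.

Call $K$ *thick* if the translates of $\gamma\bar K$ by the points of $\Lambda$ cover $A$. Single points are thick. If $K$ is not thick, some translate of $-\gamma\bar K$ in $A$ misses $\Lambda$. By the flatness theorem, $K$ is then covered by at most $B$ parallel hyperplanes of $A$. Replace it by its non-empty slices, and repeat until all classes are thick.

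At most $2^bB^i$ final classes arise from exactly $i$ slicings. Each has dimension at most $D-i$, so it has at most $h^{D-i}$ points in any block. Let $i_0$ be the largest integer with $B^{i_0}\le2^b/\eta$. The classes with $i>i_0$ occupy a fraction of any block that is at most
$$\sum_{i>i_0}2^b(B/h)^i\le\sum_{i>i_0}2^b(4B)^{-i}\le\eta.$$
Merge these classes within each original convex set, and give them the zero measure. At most $2^{2b+1}/\eta$ thick classes remain, which proves the bound on the number of classes.

*Comparing counts with volumes.* For a remaining class $K$, choose a measurable set $F\subseteq\gamma\bar K$ whose translates by $\Lambda$ tile $A$. For example, take the lexicographically first representative in $\gamma\bar K$ of each coset. Normalise volume on $A$ so that $F$ has volume one, and let $\mu_K$ be its restriction to $\bar K$.

Let $E^+$ and $E^-$ be the cube $E$ enlarged and shrunk by $\sigma=2D\gamma Lh$ on every side. Recall that the points of $\bar K$ have maximum norm at most $Lh$.

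If $x\in K\cap E^-$ and $u\in F$, then $(x+u)/(1+\gamma)$ lies in $\bar K$ and is within $2\gamma Lh\le\sigma$ of $x$. Hence it lies in $E$, and
$$\mu_K(E)\ge(1+\gamma)^{-D}|K\cap E^-|.$$

Conversely, let $y\in\bar K\cap E$ and write $(1-d\gamma)y=x+u$ with $x\in\Lambda$ and $u\in F$. Then $x\in(1-d\gamma)\bar K-\gamma\bar K\subseteq\bar K$, and $x$ is within $(d+1)\gamma Lh\le\sigma$ of $y$. Hence $x\in K\cap E^+$, and
$$\mu_K(E)\le(1-D\gamma)^{-D}|K\cap E^+|.$$

The number $|K\cap E|$ lies between the same two bounds. Moreover, $(2\sigma+1)/h\le5D\gamma L$. Thus the gaps between the upper and lower bounds, summed over all classes, amount to at most $h^D$ times
$$\frac{(1+5D\gamma L)^D}{(1-D\gamma)^{D}}-\frac{(1-5D\gamma L)^D}{(1+\gamma)^{D}}\le e^{7\eta/20}-\Big(1-\frac{6\eta}{20}\Big)\le\eta.$$
Adding the merged classes completes the proof. ∎

Property (3) concerns boxes, whereas $\nu$ may be far from uniform on a box. We therefore reveal a *hint* $Y_s$ about each slot. A hint is a single point of the support of $\nu$, or a pair of adjacent points. Give every pair the same small positive probability, and give the singletons the positive probabilities for which a uniform element of $Y_s$ has law $\nu$. Take $T_s$ to be that element. Given all the hints, $X$ is uniform on the integer points of a box.

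Let $K(X)$ be any function of the counts. Fix the hints $Y_{-j}$ outside row $j$. For $t\in Q_L^k$, let $p_j(t)$ be the conditional law of $K(X)$ when the levels of row $j$ are set to $t$. Let $\bar p_j$ be the average of $p_j(T_j)$ over the levels $T_j$ of that row in the plain experiment.

**Lemma 3.** If $K(X)$ takes at most $e^H$ values, then
$$\frac1n\sum_{j=1}^n\mathbb E\,\|p_j(T_j)-\bar p_j\|_1\le C_\nu\sqrt{H/n},$$
where $C_\nu$ depends only on $\nu$.

*Proof.* Write $\rho[\,\cdot\,]$ for the entrywise square root of the conditional law of $K=K(X)$. We use the standard inequalities
$$\tfrac14\|p-p'\|_1^2\le\|\sqrt p-\sqrt{p'}\|_2^2\le\mathrm{KL}(p\|p').$$
The slots are independent given $Y$. Therefore
$$\sum_s\mathbb E\|\rho[T_s,Y]-\rho[Y]\|_2^2\le\sum_sI(K;T_s\mid Y)\le H,\tag{4}$$
and the same holds with rows in place of slots.

Fix all hints except $Y_s$. Then $\rho[Y]$ is a function of $Y_s$, and $\rho[T_s,Y]$ is a function of $T_s$ alone. Consider the finite graph joining each possible hint to its elements. It is connected, and every edge has positive probability. Summing differences along paths in this graph gives
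$$\operatorname{Var}_{Y_s}\rho[Y]\le C'\,\mathbb E_{Y_s,T_s}\|\rho[T_s,Y]-\rho[Y]\|_2^2.$$
Here $C'$ depends only on $\nu$, and the variance of a vector is the sum of the variances of its entries.

Let $\bar\rho_j=\mathbb E[\rho[Y]\mid Y_{-j}]$. The Efron–Stein inequality [20] bounds the variance of a function of independent variables by the sum of its expected one-variable variances. Applying it within each row and using (4), we get
$$\sum_j\mathbb E\|\rho[Y]-\bar\rho_j\|_2^2\le C'H.$$
Since $\rho[T_j,Y]=\sqrt{p_j(T_j)}$, the row version of (4) now yields
$$\sum_j\mathbb E\big\|\sqrt{p_j(T_j)}-\bar\rho_j\big\|_2^2\le2(1+C')H.$$
Finally, if $T_j'$ is an independent copy of $T_j$, then
$$\mathbb E\|p_j(T_j)-\bar p_j\|_1\le\mathbb E\|p_j(T_j)-p_j(T_j')\|_1\le4\,\mathbb E\big\|\sqrt{p_j(T_j)}-\bar\rho_j\big\|_2.$$
Averaging over $j$ and applying the Cauchy–Schwarz inequality proves the lemma. ∎

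Lemma 3 holds for every algorithm with a short output, but it only concerns typical values of a row. The planted value may have probability zero in the plain experiment, and a general algorithm can simply search for it. Convexity prevents an optimisation method from doing so.

**Theorem 1.** For every admissible $\nu$ and $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $n\ge C$, $m\ge C(nk)^8$ and $b\le cn$. For any deterministic $b$-bit method, let $\mathcal L_0$ be the law of the returned weights in the plain experiment, and $\mathcal L_j$ their law in the experiment planted at $j$. Then
$$\frac1n\sum_{j=1}^n d_{\mathrm{TV}}(\mathcal L_j,\mathcal L_0)\le\varepsilon.$$

*Proof.* Let $t^*=(v,\dots,v)$ be the planted row. We first show that there is $\tau>0$, depending only on $\nu$, such that
$$\Pr\big(\langle a,T_j-t^*\rangle>0\big)\ge\tau\quad\text{for all }a\ne0.\tag{5}$$
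The variable $\xi=\langle a,T_j-t^*\rangle$ is a sum of independent centred terms, one for each slot. Since $\nu$ has finite support and an invertible covariance matrix, the fourth moment of each term is at most $\kappa$ times its squared variance, for some $\kappa=\kappa(\nu)\ge3$. Hence $\mathbb E\xi^4\le\kappa(\mathbb E\xi^2)^2$, and also $\mathbb E\xi^2>0$. By Hölder's inequality,
$$\sqrt{\mathbb E\xi^2/\kappa}\le\mathbb E|\xi|=2\,\mathbb E\xi_+\le2\sqrt{\mathbb E\xi^2\,\Pr(\xi>0)}.$$
This proves (5) with $\tau=1/(4\kappa)$.

Apply Lemma 2, with $\eta=\varepsilon\tau/8$, to the convex sets of arrays $X$ given by Lemma 1. Let $K(X)$ be the class of $X$, which determines the returned weights.

Fix $j$ and $Y_{-j}$. For $t\in\mathbb R^k$, let $E(t)$ be the product of $ht+[0,h)^k$ with the box that the hints allow for the other rows. Its volume does not depend on $t$. Define
$$g_K(t)=\mu_K(E(t))/\operatorname{vol}E(t).$$
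For $t\in Q_L^k$ the box $E(t)$ is a disjoint union of blocks, so $\|g(t)-p_j(t)\|_1\le2\eta$.

By (3), the set $\{t:g_K(t)>g_K(t^*)\}$ is convex. It does not contain $t^*$, so it misses an open half-space whose boundary passes through $t^*$. By (5), $g_K(T_j)\le g_K(t^*)$ with probability at least $\tau$. Consequently,
$$\tau\big(\bar p_j(K)-g_K(t^*)\big)_+\le\mathbb E_{T_j}\big|\bar p_j(K)-g_K(T_j)\big|.$$
Summing over $K$ gives
$$d_{\mathrm{TV}}\big(\bar p_j,p_j(t^*)\big)\le2\eta+\frac{2\eta+\mathbb E_{T_j}\|p_j(T_j)-\bar p_j\|_1}{\tau}.$$
The two laws on the left are those of $K(X)$, given $Y_{-j}$, in the plain and the planted experiment. Average over $Y_{-j}$ and $j$, and apply Lemma 3 with $H=\ln(2^{2b+2}/\eta)$. The result is at most $\varepsilon/2+(C_\nu/\tau)\sqrt{H/n}$, which is at most $\varepsilon$ when $c$ is small and $C$ is large. ∎

The experiments do not depend on the method. Hence any failure probability obtained from Theorem 1 also holds for randomised methods, by conditioning on their randomness.

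## IV. Catastrophic Forgetting

A learner that should not forget needs a goal that penalises the sacrifice of one task for the others. We now determine which goals a loss can express. At first, the output of the method is a single answer.

**Definition 4.** A *criterion* is a continuous function $\Psi:[0,1]^k\to\mathbb R$ that is non-decreasing in each coordinate. Smaller values are better. Its *envelope* is
$$\widehat\Psi(u)=\max\big\{\theta:\ u\in\operatorname{conv}\{u':\Psi(u')\ge\theta\}\big\}.$$
The criterion is *quasi-concave* if all the sets $\{\Psi\ge\theta\}$ are convex, that is, if $\widehat\Psi=\Psi$.

The maximum is attained, by Carathéodory's theorem and compactness. The envelope treats a profile as bad whenever it is an average of bad profiles.

**Theorem 2.** Fix $k$, a criterion $\Psi$ and $\varepsilon\in(0,1)$.

(a) For all $n\ge2$ and all $m$, a deterministic method with $O(\log n)$ bits always selects an answer $\hat\jmath$ with
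$$\Psi(e_{\hat\jmath})\le\min_j\widehat\Psi(e_j)+\varepsilon.$$

(b) For every $u\in[0,1]^k$ there are $c,C>0$ such that, for $n\ge C$ and $m\ge Cn^8$, some distribution on training sets has the following two properties. Each training set contains a profile within $\varepsilon$ of $u$ in every coordinate. Every randomised method with at most $cn$ bits selects, with probability at least $1-\varepsilon$, an answer $\hat\jmath$ with
$$\Psi(e_{\hat\jmath})\ge\widehat\Psi(u)-\varepsilon.$$

*Proof.* (a) We first check that $\widehat\Psi$ is continuous. It is upper semicontinuous by compactness. For lower semicontinuity, let $u'\to u$. In each coordinate, take the affine map of $[0,1]$ into itself that moves the coordinate of $u$ to that of $u'$ and fixes the endpoint towards which it moves. These maps tend to the identity, and they carry any representation of $u$ as an average to a representation of $u'$.

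Take a finite $\beta$-net of the unit sphere of $\mathbb R^k$. For each $\lambda$ in the net, one module returns an answer $j_\lambda$ minimising $\langle\lambda,e_j\rangle$. A second module rounds $e_{j_\lambda}$ to a grid of mesh $\beta$, by minimising squared error on the trials of $j_\lambda$. Both objectives have the form (1). The output is the $j_\lambda$ whose rounded profile has the smallest value of $\Psi$. By Lemma 1, this is a single method with $O(\log n)$ bits.

Every $e_j$ is within $\beta\sqrt k$ of the convex hull of the profiles $e_{j_\lambda}$. Otherwise, a net point close to a separating direction would satisfy $\langle\lambda,e_j\rangle<\langle\lambda,e_{j_\lambda}\rangle$. At every point of this hull, $\widehat\Psi\ge\min_\lambda\Psi(e_{j_\lambda})$. The claim follows for small $\beta$ from the uniform continuity of $\Psi$ and $\widehat\Psi$.

(b) Write $u=\sum_i\pi_iu_i$ as a convex combination with $\Psi(u_i)\ge\widehat\Psi(u)$. For a large $L$, put $t_i=\lfloor(L-3)u_i\rfloor$ and $\bar t=\sum_i\pi_it_i$, and let
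$$V=\{t\in Q_L^k:\ t\ge t_i\text{ for some }i\}.$$
Floors and inequalities are taken in each coordinate. The set $V$ is connected through the top corner of $Q_L^k$, and its convex hull contains $\bar t+[0,2]^k$. The integer vector $v=\lfloor\bar t\rfloor+(1,\dots,1)$ is therefore interior to this hull. So $v$ is the mean of a law $\nu$ with support exactly $V$, and this law is admissible with $q=k$.

Use the experiment planted at a uniformly random answer $J$. By (2), $e_J$ is within $5/L$ of $u$, and every other profile is at least $u_i-5/L$ in all coordinates, for some $i$. For large $L$, every answer other than $J$ thus has $\Psi\ge\widehat\Psi(u)-\varepsilon$. In the plain experiment, the selected answer equals an independent uniform $J$ with probability $1/n$. By Theorem 1, in the planted experiment this probability is at most $1/n+\varepsilon/2\le\varepsilon$. ∎

**Corollary 1.** Consider the number of bits needed to select, with probability at least $1/2$ on every training set and for every $m$, an answer whose value of $\Psi$ is within $\varepsilon$ of the best. If $\Psi$ is quasi-concave, this number is $O(\log n)$ for every $\varepsilon>0$. Otherwise it is $\Theta(n)$ for all sufficiently small $\varepsilon>0$.

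*Proof.* The first case is Theorem 2(a). In the second case, apply Theorem 2(b) at a point where $\widehat\Psi>\Psi$. For the upper bound, round all $n$ profiles to a fixed grid. ∎

For the worst-task error $\Psi(u)=\max_xu(x)$ and $0<\theta\le1$, the convex hull of $\{\Psi\ge\theta\}$ is the part of the cube where $\sum_xu(x)\ge\theta$. Hence
$$\widehat\Psi(u)=\min\Big\{1,\sum_xu(x)\Big\}.$$
This is precisely the guarantee obtained by adding the task errors. With ten tasks, one answer may have error near $10\%$ on each, while every small method selects an answer with error near $100\%$ on one of them.

A method might try to escape by giving different answers to different tasks. We therefore let its output be an arbitrary mapping $M_w$ from tasks to answers, whose error on task $x$ is $e_{M_w(x)}(x)$. This covers every architecture.

**Theorem 3.** Fix $0<\delta<\alpha<1$. There are $c,C>0$ such that, for $n=k\ge C$ and $m\ge Ck^{16}$, some distribution on training sets has the following two properties.

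1. In every training set, some constant mapping has error below $\alpha$ on all $k$ tasks.
2. Every randomised method with at most $ck$ bits returns, with probability at least $1-\delta$, a mapping whose error is at least $1-\delta$ on at least $(\alpha-\delta)k$ tasks.

*Proof.* Choose $L$ with $3/L\le\delta/3$ and $\alpha+1/L<1$. Put
$$v=\lfloor\alpha L\rfloor-1,\qquad\pi=\frac{v}{L-1}-\frac1{2L},$$
so that $\alpha-\delta/3\le\pi\le\alpha$. Let $\nu$ be the mixture that is uniform on $Q_L$ with probability $1/L$, equals $L-1$ with probability $\pi$, and equals $0$ otherwise. It is admissible, with $q=1$ and mean $v$.

Draw plain levels $T$, and then overwrite a uniformly random row $J$ by $v$. By (2), the constant mapping $J$ has the first property, and every entry of level $L-1$ has error at least $1-\delta$.

Fix the randomness of the method. For each $w$, the $k$ original levels $T_{M_w(x),x}$ are independent, and each equals $L-1$ with probability at least $\pi$. By Hoeffding's inequality and a union bound, every $w$ has at least $(\pi-\delta/3)k$ such levels, except with probability
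$$2^{ck}e^{-2\delta^2k/9}\le\delta/3.$$

Overwriting row $J$ affects only the tasks with $M_w(x)=J$. In the plain experiment with an independent $J$, the returned mapping has on average one such task. So it has more than $\delta k/3$ of them with probability at most $3/(\delta k)\le\delta/3$. By Theorem 1, in the planted experiment this probability is at most $2\delta/3$.

Outside these two events, at least $(\pi-2\delta/3)k\ge(\alpha-\delta)k$ tasks receive an answer of level $L-1$. ∎

Both quantities in this theorem are optimal.

**Proposition 1.** Let $n=k$, and suppose that some constant mapping has error below $\alpha$ on every task. A method with $\lceil\log_2k\rceil$ bits ensures that at most $\alpha k/(1-\delta)$ tasks have error $1-\delta$ or more. A method with $O(k)$ bits, given $\alpha$ and $\delta$, ensures error at most $\alpha+\delta$ on every task.

*Proof.* For the first claim, minimise the total error over constant mappings and apply Markov's inequality.

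For the second, use a pipeline that keeps a set $V$ of unresolved tasks. One module finds the answer $j$ with the least total error on $V$. The next chooses bits $(a_x)_{x\in V}$ minimising $\sum_xa_x(e_j(x)-\alpha-\delta)$, and the tasks with $a_x=1$ receive answer $j$. By Markov's inequality, at most a fraction $\alpha/(\alpha+\delta)$ of $V$ remains. Thus there are $O(\log k)$ rounds and $O(k+\log^2k)$ bits in total. Lemma 1 turns the pipeline into one method. ∎

Hence a single objective protects every task only when it has a constant number of bits per task, as a table does.

The lower bounds also hold for independent trials and true error probabilities. Given a level $t$, draw the true probability uniformly from $[ht/m,h(t+1)/m)$ and run $m$ trials. The resulting count is within total variation $O(L/\sqrt m)$ of the count in Definition 3. Indeed, a probability that is uniform on $[0,1]$ gives an exactly uniform count. By Chebyshev's inequality, the events that the probability and the count lie in their respective intervals differ with probability $O(1/\sqrt m)$. The total change over all $nk$ entries is negligible under our assumption on $m$.

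## V. Overfitting

The previous limitation disappears with enough weights. We now give one that does not, in the general setting of learning [13].

**Definition 5.** A *learning problem* consists of a set $Z$ of samples, a set $O$ of outputs and a loss $f:O\times Z\to[0,1]$. For a distribution $Q$ on $O$, let $f_S(Q)$ be its average loss on a training set $S$, and $f_P(Q)$ its expected loss under a distribution $P$ on $Z$.

A *regularised minimiser* has an arbitrary set $W$, a distribution $Q_w$ for each $w\in W$, and a regulariser $R:W\to\mathbb R$. It returns any minimiser of $R(w)+f_S(Q_w)$, which is assumed to exist. These objects may depend on the sample size and on randomness independent of $S$.

In this section and in Section VI-B, $m$ denotes the number of independent training samples. Regularisation is the standard remedy for overfitting, and the following problem defeats it.

**Definition 6.** A *node of depth $d\ge1$* is a sequence $(A_1,\dots,A_{d-1})$ of sets of positive integers with $|A_i|\le\log_2i$. In the *tree problem*, the outputs are the nodes, and the samples are the pairs $(u,a)$ of a node and a positive integer. If $u$ has depth $d$, then
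$$f(o,(u,a))=\begin{cases}1/d&\text{if }o=u,\\ 0&\text{if }o\text{ strictly extends }u\text{ and its }d\text{-th set contains }a,\\ 1&\text{otherwise.}\end{cases}$$

A node has a small loss on all of its own samples. Its descendants remove that loss by memorising a few of them, and fail on the rest. Theorem 6 will show that the problem is learnable under every distribution.

**Theorem 4.** For every $m\ge1$, every regularised minimiser for the tree problem and every $\delta\in(0,1)$, there is a distribution $P$ under which some output has test loss at most $\delta$, while the minimiser has expected test loss at least $1-\delta$.

*Proof.* Choose $d_0\ge2^m$ such that $(\log_2d)/d\le\delta/2$ for all $d\ge d_0$, and fix a node $u_{d_0}$ of depth $d_0$. Given $u_d$, let $P_d$ be uniform on $\{u_d\}\times\{1,\dots,d\}$ and draw $S_d\sim P_d^m$. Obtain $u_{d+1}$ by appending to $u_d$ the set of integers that occur in $S_d$.

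For $d>d_0$, every output $o$ satisfies
$$f_{S_d}(o)-f_{S_{d-1}}(o)\ge\mathbf 1[o=u_d]/d.\tag{6}$$
Indeed, if $o$ equals or extends $u_d$, then $f_{S_{d-1}}(o)=0$. Otherwise $f_{S_d}(o)=1$.

Run the minimiser on every $S_d$, with the same randomness each time. Let $w_d$ be the returned weights, $Q_d=Q_{w_d}$, and $V_d$ the minimum value. By (6),
$$V_{d-1}\le R(w_d)+f_{S_{d-1}}(Q_d)\le V_d-Q_d(u_d)/d.$$
Any two minimum values differ by at most $1$, because the loss lies in $[0,1]$. Summing and taking expectations gives
$$\sum_{d>d_0}\frac{\mathbb E\,Q_d(u_d)}{d}\le1.$$
The harmonic series diverges, so $\mathbb E\,Q_d(u_d)\le\delta/2$ for some $d$. Fix a value of $u_d$ for which this also holds conditionally, and let $P=P_d$.

The output $u_d$ has test loss $1/d\le\delta$. Every other output has test loss at least $1-(\log_2d)/d\ge1-\delta/2$. Hence the expected test loss of the minimiser is at least $(1-\delta/2)^2\ge1-\delta$. ∎

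Thus every regularised minimiser either fails to fit its training set or overfits it. More weights, more samples and randomised outputs do not change this.

## VI. Exploring Alternatives

The two limitations are specific to optimisation only if other methods avoid them. Simple methods do.

### A. Avoiding Catastrophic Forgetting

By Lemma 1, Theorem 3 applies to every feed-forward set of optimisers whose total size is at most $ck$. More generally, a procedure that reaches the data only through successive minimisations of the form (1) must produce $\Omega(k)$ bits in total. It need not keep them, however, and this is what feedback provides.

**Theorem 5.** There are two modules with $O(\log(nk/\varepsilon))$ bits in total, each with an objective of the form (1) that depends on the current weights of the other, such that alternating minimisation from a fixed start stops at an answer $\hat\jmath$ with
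$$\max_xe_{\hat\jmath}(x)\le\min_j\max_xe_j(x)+\varepsilon.$$

*Proof.* List the pairs $(\theta,j)$ with $\theta\in\{0,\varepsilon,\dots,\lceil1/\varepsilon\rceil\varepsilon\}$ in order of increasing $\theta$. The first module holds a position in this list, initially the first.

The second module holds a copy of that position and a verdict $x\in\{0,1,\dots,k\}$. Its objective imposes a large penalty on a wrong copy. To this it adds $-\theta$ if $x=0$ and $-e_j(x)$ otherwise, with ties resolved in favour of $0$. So the verdict is $0$ exactly when $\max_xe_j(x)\le\theta$.

The objective of the first module is smallest at the copied position if the verdict is $0$, and at the next position otherwise. The process stops at the first pair with verdict $0$, and this pair has the stated property. ∎

This answers the question of [1] about sets of optimisation methods, in the present setting. Feed-forward sets inherit the limitation, while sets with feedback can be exponentially smaller than any single method.

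### B. Avoiding Overfitting

For the tree problem, it is enough to build the candidates from the samples. Say that $S$ *names* every node $u$ that occurs in it. If $u$ has depth at most $m$, then $S$ also names each node obtained by appending to $u$ a permitted set $A$ with $(u,a)\in S$ for all $a\in A$.

**Theorem 6.** The learner that returns a named output of least training loss has, under every distribution $P$, expected test loss at most
$$\inf_of_P(o)+O\big((\log m)/\sqrt m\big).$$

*Proof.* We first show that for every output $o$ there is a named output $o'$ with $f_S(o')\le f_S(o)+1/m$. If no prefix of $o$, including $o$ itself, occurs in $S$, then $f_S(o)=1$ and any named output will do. Otherwise, let $u$ be the deepest such prefix, and let $d$ be its depth.

- If $u=o$ or $d>m$, take $o'=u$. No training sample has its loss increased by more than $1/m$.
- Otherwise, append to $u$ the set of elements $a$ of the $d$-th set of $o$ for which $(u,a)\in S$. No training sample has its loss increased.

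A named output is specified by one bit and at most $s=1+\lfloor\log_2m\rfloor$ positions in $S$. There are at most $2(m+1)^s$ specifications, and each gives an output that is independent of the samples in the remaining positions. By Hoeffding's inequality and a union bound, the expected largest difference between training and test loss over the named outputs is
$$O\big(\sqrt{s\log m/m}+s/m\big)=O\big((\log m)/\sqrt m\big).$$
Since $\mathbb Ef_S(o)=f_P(o)$ for each fixed $o$, the theorem follows. ∎

This learner compares training losses, but its search space depends on the data. Theorem 4 shows that no regulariser fixed in advance can replace that step.

## VII. Discussion

This section discusses what counts as an optimisation method, how size is measured, and what the theorems leave out.

First, the essential assumption is that the objective is a sum over samples. Taking the largest of the task averages is not of this form, because it hides a second optimiser that selects the task. Theorems 2 and 3 show that this inner optimiser cannot be replaced by a better loss and a few extra weights. The results concern what an objective selects, and not the behaviour of an arbitrary training procedure that stops elsewhere.

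Second, size has to be measured in bits when the loss and the output are unrestricted. A single real weight of unlimited precision can store the whole count vector, as the mean of a function with exponentially spaced values.

Third, Theorem 3 concerns mappings that commit to one answer for each task, as in [1]. If an answer may be drawn at random and only its expected error matters, the reductions of [11] apply. The lower bounds of Section IV also assume polynomially many trials per pair, and a loss that sees a sample but not its position or another identifier.

Finally, Theorems 2 and 3 allow every training loss but bound the size. Theorem 4 allows every size, but requires the method to be trained on the loss on which it is tested. It makes no claim about surrogate losses.

## VIII. Conclusions

This paper has determined what a small additive objective can guarantee across tasks: the quasi-concave envelope of the goal, and nothing better. As a consequence, protecting every task can require weights proportional to the number of tasks, even with all the data and an exact minimiser, and even when a constant mapping would do. The paper has also shown that regularised loss minimisation is not a universal learning principle. Feedback between optimisers removes the first limitation, and building candidates from the samples removes the second in our example.

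As future work, it would be useful to find the least number of trials for which Theorem 1 holds, since we have not tried to optimise the exponent $8$. It would also be interesting to determine what objectives gain from sample identifiers, and whether some learnable problem defeats every surrogate loss that is itself required to generalise.

## References

[1] A. Ibias, "Optimisation is not what you need," arXiv preprint, July 2025.

[2] M. McCloskey and N. J. Cohen, "Catastrophic interference in connectionist networks: The sequential learning problem," *Psychology of Learning and Motivation*, vol. 24, 1989.

[3] J. Knoblauch, H. Husain and T. Diethe, "Optimal continual learning has perfect memory and is NP-hard," *ICML*, 2020.

[4] X. Chen, C. Papadimitriou and B. Peng, "Memory bounds for continual learning," *FOCS*, 2022.

[5] I. Das and J. E. Dennis, "A closer look at drawbacks of minimizing weighted sums of objectives for Pareto set generation in multicriteria optimization problems," *Structural Optimization*, vol. 14, 1997.

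[6] Y. Hu, R. Xian, Q. Wu, Q. Fan, L. Yin and H. Zhao, "Revisiting scalarization in multi-task learning: A theoretical perspective," *NeurIPS*, 2023.

[7] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *Journal of Risk*, vol. 2, 2000.

[8] K. Osband, *Providing Incentives for Better Cost Forecasting*, Ph.D. thesis, University of California, Berkeley, 1985.

[9] R. Frongillo and I. A. Kash, "Elicitation complexity of statistical properties," *Biometrika*, vol. 108, 2021.

[10] J. Jia, "An unbounded gap between identification and identifiable elicitation: Central moments," arXiv:2610.24009, 2026.

[11] R. Chen, B. Lucier, Y. Singer and V. Syrgkanis, "Robust optimization for non-convex objectives," *NeurIPS*, 2017.

[12] K. G. Larsen, O. Montasser and N. Zhivotovskiy, "Derandomizing multi-distribution learning," *NeurIPS*, 2024.

[13] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan, "Learnability, stability and uniform convergence," *JMLR*, vol. 11, 2010.

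[14] T. Burla and R. Livni, "All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension," arXiv:2602.08350, 2026.

[15] A. Daniely and S. Shalev-Shwartz, "Optimal learners for multiclass problems," *COLT*, 2014.

[16] J. Asilis, S. Devic, S. Dughmi, V. Sharan and S.-H. Teng, "Regularization and optimal multiclass learning," *COLT*, 2024.

[17] H. W. Lenstra, "Integer programming with a fixed number of variables," *Mathematics of Operations Research*, vol. 8, 1983.

[18] R. Kannan and L. Lovász, "Covering minima and lattice-point-free convex bodies," *Annals of Mathematics*, vol. 128, 1988.

[19] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *JCSS*, vol. 68, 2004.

[20] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[21] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *Journal of Mathematical Economics*, vol. 16, 1987.

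[22] N. Littlestone and M. Warmuth, "Relating data compression and learnability," technical report, University of California, Santa Cruz, 1986.

[23] J. I. Yellott, "The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution," *Journal of Mathematical Psychology*, vol. 15, 1977.

[24] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.
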